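\documentclass{ifacconf}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\SOSp}{\mathrm{SOS}_+}
\newcommand{\sge}{\succeq_{\mathrm{s}}}

\begin{document}
\begin{frontmatter}

\title{An asymptotically exact SOS hierarchy for data-driven global stabilization of partially linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Martin, Sch\"on, and Allg\"ower gave a sufficient sum-of-squares (SOS) condition for globally stabilizing an unknown nonlinear system from noisy samples and bounds on higher derivatives. We extend it to a hierarchy of convex SOS programs whose lowest level contains their condition. We then prove a converse for partially linear systems: the input matrix is constant, and each state equation is linear in some variables and an unknown smooth function of others. Let the linear coefficients be known row by row up to polytopes. If any feedback and any common Lyapunov function certify global stability with a positive margin for slightly larger polytopes, then a finite level of the hierarchy is feasible. For this class, under Gaussian noise, at high confidence, and with a designed experiment, the hierarchy needs no more samples than any other procedure that certifies a positive margin, up to a factor polynomial in the dimensions and an additive term independent of the noise.
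\end{abstract}

\end{frontmatter}

\section{Introduction}

A Lyapunov-based controller design presupposes equations of motion, which are often costly to derive. Data-driven control replaces them by the set of systems that the measurements cannot exclude, and asks for one controller and one Lyapunov function for this whole set. For linear systems and quadratic Lyapunov functions, the matrix S-lemma answers this question without loss \citep{vanWaarde}. For nonlinear systems, the semidefinite conditions surveyed by \cite{Survey} are mostly only sufficient. If such a condition is infeasible, one cannot tell whether the data or the method is at fault.

Global guarantees are available for polynomial systems with known monomials \citep{GuoPoly}, recently also with density functions \citep{HuangDensity} and state-dependent Lyapunov matrices \citep{Huang}. Without known basis functions, \cite{GuoTaylor} use Taylor polynomials (TP) for local stabilization, and \cite{Strasser} and \cite{Xie} use Koopman surrogates with bounded residuals. Closest to this paper is \cite{Martin}. There, a confidence ellipsoid for the TP and a bound on the remainder lead to one sum-of-squares (SOS) condition for global asymptotic stability. However, this condition admits only quadratic Lyapunov functions (Proposition~\ref{PropOld}). It can therefore fail for a second-order system however accurate the data are (Section~\ref{SecEx}).

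We improve that theorem in three respects. First, Theorem~\ref{ThmSyn} gives a hierarchy of convex SOS programs for a continuous, globally stabilizing static feedback. It applies under the assumptions of \cite{Martin} and is feasible whenever their condition is.

Second, Theorem~\ref{ThmExact} is a converse for partially linear systems, which have a constant input matrix, with one polytope of linear coefficients per row. Up to an arbitrarily small enlargement of these polytopes, the hierarchy succeeds whenever any common Lyapunov certificate with a positive margin exists. This holds for uncertainty sets of any size, on the whole state space, and for nonlinearities that need not be matched by the input. We are not aware of an earlier converse of this kind.

Third, for the same class and high confidence levels, Theorem~\ref{ThmSamples} compares the number of samples needed by the hierarchy with that needed by an arbitrary procedure certifying a positive margin. For each plant, they agree up to a polynomial factor in the dimensions and an additive term.

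Several ingredients are borrowed. Lyapunov functions defined by nested sets go back to \cite{Korobov}; see also \cite{Megretski}. Convex Lyapunov functions and their duals for linear inclusions are studied by \cite{Blanchini} and \cite{Goebel}. Taking powers of a homogeneous Lyapunov function to obtain SOS certificates is due to \cite{AhmadiParrilo} and \cite{AhmadiJungers}, based on \cite{Scheiderer}. Robust backstepping stabilizes triangular systems \citep{Freeman}, and \cite{Willems} and \cite{Wei} give structural conditions for tolerating arbitrarily large uncertainties by linear feedback. Our problem is neither homogeneous nor compact, and no triangular form is assumed. We extract a substitute for such a form from the behaviour of the given Lyapunov function at infinity, in the spirit of facial reduction \citep{Borwein}.

Sections~\ref{SecNot} and~\ref{SecProb} fix the notation and the setup. Section~\ref{SecRep} derives the system representation from data. Section~\ref{SecSyn} contains the three theorems, and Section~\ref{SecEx} treats two examples.

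\section{Notation}\label{SecNot}

We write $\|\cdot\|$ for the Euclidean norm, $e_j$ for the unit vectors, and $\partial h$ for the subdifferential of a convex function $h$. A form is a homogeneous polynomial. It is \emph{strictly SOS} if it has a positive definite Gram matrix, i.e., if it is interior to the SOS cone. A form $W(p)$ of degree $2d$ is (strictly) \emph{SOS-convex} if $y^T\nabla^2W(p)y$ has a positive semidefinite (definite) Gram matrix in the monomials $p^\beta y_j$, $|\beta|=d-1$. These properties are invariant under invertible linear substitutions. The form $\|p\|^{2d}$ is strictly SOS and strictly SOS-convex.

For a scalar variable $\lambda$, let $\SOSp$ be the set of all $S_0+\lambda S_1$ with SOS polynomials or SOS matrices $S_0,S_1$. Every symmetric polynomial matrix $G(\lambda)$ in $\lambda$ alone that is positive semidefinite on $[0,\infty)$ belongs to $\SOSp$. Indeed, $G(t^2)=Q(t)^TQ(t)$ for a polynomial matrix $Q$ \citep{CLR}, and it suffices to split $Q$ into its even and odd parts.

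\section{Problem formulation}\label{SecProb}

Consider the unknown system
\begin{equation}\label{Sys}
\dot x=f(x)+B(x)u,\qquad x\in\R^n,\ u\in\R^m,
\end{equation}
with $f\in C^{k+1}$, $k\geq1$, $f(0)=0$, and polynomial $B$. We abbreviate $v=(x,u)$. At $S$ points $\tilde v_i=(\tilde x_i,\tilde u_i)$, which do not depend on the noise, we measure $f(\tilde x_i)+B(\tilde x_i)\tilde u_i+\tilde d_i$.

\begin{assum}[\cite{Martin}]\label{AssBasic}
Bounds $|\partial^\beta f_j|\leq M_{j,\beta}$ on $\R^n$ for $|\beta|=k+1$ and a bound on the degree of $B$ are given. The $\tilde d_i\sim\mathcal N(0,\sigma^2I)$ are independent, and $\sigma>0$ is given.
\end{assum}

Our aim is to compute the following object with a prescribed confidence $\delta\in(0,1)$.

\begin{defn}\label{DefCert}
Let $\kappa:\R^n\to\R^m$ be any map. Let $V$ be continuous, positive definite, radially unbounded, and $C^1$ outside the origin. Then $(\kappa,V)$ is a \emph{certificate with margin} $\alpha\geq0$ for \eqref{Sys} if
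\begin{equation}\label{Cert}
\nabla V(x)^T\big(f(x)+B(x)\kappa(x)+\alpha'x\big)<0
\end{equation}
for all $x\neq0$ and $\alpha'\in[0,\alpha]$.
\end{defn}

If $\kappa$ is continuous and $\kappa(0)=0$, a certificate proves global asymptotic stability. Our synthesis does not need the next assumption, but our converse results do.

\begin{assum}[Partially linear system]\label{AssPL}
The rows of \eqref{Sys} are
\begin{equation}\label{PL}
\dot x_j=a_j^Tv+\varphi_j(C_jx),\qquad \varphi_j(0)=0,
\end{equation}
where $C_jx$ collects the states with index in a known set $N_j$. The entries of $a_j$ are known except those in a known index set $I_j$ disjoint from $N_j$. Of $\varphi_j$, only the bounds $M_{j,\beta}$ are known, and these are positive for all $\beta$ supported in $N_j$.
\end{assum}

The sets $N_j$ and $I_j$ are otherwise arbitrary and may be empty. The pendulum studied by \cite{Martin} is of this type.

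\section{TP representation and Gaussian inference}\label{SecRep}

We work with representations stating that, for every $v$,
\begin{equation}\label{Rep}
\begin{gathered}
f(x)+B(x)u=\bar Fv+\sum\nolimits_lE_lw_l+r,\\
\bar F\in\mathrm{conv}\{F(x):F\in\mathcal F\},\quad \|w_l\|\leq\|H_l(x)v\|,\\
|r_j|\leq c_j\max\{\|C_jx\|_\infty,\|C_jx\|_\infty^{k+1}\}
\end{gathered}
\end{equation}
for some $\bar F,w_l,r$. Here $\mathcal F$ is a finite set of polynomial matrices, the $E_l$ are constant, the $H_l$ are polynomial, and $C_j$ selects the states in an index set $N_j$.

The representation of \cite{Martin} has this form. There, row $j$ of the TP of $f$ plus $B(x)u$ is $\Theta^TZ_j(x)v$ with known polynomial $Z_j$. The coefficients lie in an ellipsoid $(\Theta-\hat\Theta)^T\Delta_1(\Theta-\hat\Theta)\leq1$ with confidence $\delta$, and the remainder has norm at most $\|\mathcal D^{1/2}\Omega(x)x\|$. This is \eqref{Rep} with $c_j=0$, a single $F$ with rows $\hat\Theta^TZ_j$, and
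\begin{equation}\label{OldRep}
E_0=I,\ H_0=[\mathcal D^{1/2}\Omega\ \ 0],\ E_j=e_j,\ H_j=\Delta_1^{-1/2}Z_j.
\end{equation}

Under Assumption~\ref{AssPL} we use another instance. For polytopes $\Sigma_j\subset\R^{n+m}$, let $\Sigma$ be the polytope of matrices whose $j$-th row lies in $\Sigma_j$. The \emph{representation $(\Sigma,c)$} is \eqref{Rep} without the $w_l$ and with $\mathcal F$ the vertex set of $\Sigma$.

To obtain it from data, let $\Theta_j$ collect the unknown entries of $a_j$ and the derivatives $\partial^\beta\varphi_j(0)$, $1\leq|\beta|\leq k$. After subtracting known terms, the $j$-th components of the samples form a vector $y_j=\Xi_j\Theta_j+R_j+\text{noise}$. The matrix $\Xi_j$ is known, and Taylor's theorem gives
\[
|R_{j,i}|\leq\bar R_{j,i}:=\sum\nolimits_{|\beta|=k+1}M_{j,\beta}|(C_j\tilde x_i)^\beta|/\beta!.
\]

\begin{lem}\label{LemBox}
Let Assumptions~\ref{AssBasic} and~\ref{AssPL} hold and let all $\Xi_j$ have full column rank. Then the data yield boxes $\Sigma_j$ and constants $c_j$ such that the representation $(\Sigma,c)$ holds with probability at least $\delta$.
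\end{lem}
\begin{pf}
Let $w^T$ be a row of a left inverse of $\Xi_j$. With probability at least $1-\delta'$, the number $w^Ty_j$ differs from the corresponding entry of $\Theta_j$ by at most
\begin{equation}\label{Radius}
\sigma\|w\|\sqrt{2\log(2/\delta')}+\sum\nolimits_i|w_i|\bar R_{j,i}.
\end{equation}
The second term treats the remainder as in \cite{Martin}. Choose the values $\delta'$ of all entries with sum at most $1-\delta$. The intervals for $a_j$ define $\Sigma_j$. The others give bounds $\bar M_{j,\beta}\geq|\partial^\beta\varphi_j(0)|$ for $|\beta|\leq k$. With $\bar M_{j,\beta}=M_{j,\beta}$ for $|\beta|=k+1$, take $c_j=\sum_{1\leq|\beta|\leq k+1}\bar M_{j,\beta}/\beta!$.\hfill\qed
\end{pf}

\section{Data-driven state-feedback design}\label{SecSyn}

\subsection{Global stabilization}

We parametrize the sublevel set $\{V\leq\lambda\}$ by its support function $W(p,\lambda)^{1/2d}$, and the input by the normal vector $p$ and the level $\lambda$. Fix $\alpha>0$ and an integer $d\geq1$. The decision variables are $\epsilon>0$ and polynomials
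\[
W(p,\lambda),\quad U(x,p,\lambda),\quad \nu_j(\lambda),\quad \tau_l(x,p,\lambda).
\]
Both $W$ and $U$ vanish at $\lambda=0$ and are homogeneous in $p\in\R^n$, of degree $2d$ and $2d-1$, respectively. Let $\hat v=(\nabla_pW/2d,\,U)$ and $b_j(\lambda)=\sum_{l\in N_j}W(e_l,\lambda)$. With further indeterminates $\xi_l$, let
\begin{align*}
\Psi_F={}&-p^TF(x)\hat v-2\alpha W-\sum\nolimits_j\nu_jp_j^{2d}\\
&+\sum\nolimits_l\Big(\tau_l\big(\|\xi_l\|^2-\|E_l^Tp\|^2\big)+\xi_l^TH_l(x)\hat v\Big).
\end{align*}
The synthesis conditions are
\begin{subequations}\label{Prog}
\begin{align}
&\partial_\lambda W-\epsilon\|p\|^{2d}\in\SOSp,\label{P1}\\
&y^T\nabla_p^2W\,y-\epsilon\lambda\|p\|^{2d-2}\|y\|^2\in\SOSp,\label{P2}\\
&\Psi_F\in\SOSp\quad\text{for all }F\in\mathcal F,\label{P3}\\
&\nu_j\geq(n/\alpha)^{2d-1}c_j^{2d}\,(b_j+b_j^{k+1})\quad\text{on }[0,\infty).\label{P4}
\end{align}
\end{subequations}
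The first three are affine in the decision variables. In \eqref{P4}, replace $b_j^{k+1}$ by $g_{k+1}$, where $g_0=1$, $g_1=b_j$, and $g_2,\dots,g_{k+1}$ are new polynomials in $\lambda$ with
\[
\begin{bmatrix}g_{i-1}&g_i\\g_i&g_{i+1}\end{bmatrix}\in\SOSp,\qquad i=1,\dots,k.
\]
These constraints imply $g_{k+1}\geq b_j^{k+1}$ and are met by $g_i=b_j^i$. Hence \eqref{Prog} is a semidefinite program once the degrees are fixed.

\begin{thm}\label{ThmSyn}
Let \eqref{Prog} hold. For each $x\neq0$, the equations
\begin{equation}\label{Implicit}
W(p,\lambda)=1,\qquad \nabla_pW(p,\lambda)=2d\,x
\end{equation}
have exactly one solution with $\lambda>0$. Set $V(x)=\lambda$, $\kappa(x)=U(x,p,\lambda)$, $V(0)=0$, and $\kappa(0)=0$. Then $\kappa$ is continuous, and $(\kappa,V)$ is a certificate with every margin less than $\alpha$ for all systems satisfying \eqref{Rep}. In particular, if \eqref{Rep} holds with confidence $\delta$, then $u=\kappa(x)$ globally asymptotically stabilizes \eqref{Sys} with confidence $\delta$.
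\end{thm}
\begin{pf}
By \eqref{P1} and \eqref{P2}, $h=W^{1/2d}$ is a norm in $p$ for each $\lambda>0$. The dual norm $\max_{p\neq0}p^Tx/h(p,\lambda)$ decreases continuously and strictly from $\infty$ to $0$ in $\lambda$. Hence it equals one for exactly one $\lambda$. This is equivalent to $x=\nabla_ph$ at some $p$ with $h=1$, which is \eqref{Implicit}. The vector $p$ is unique because $W$ is strictly convex. Moreover,
\[
\epsilon V(x)\leq\|x\|^{2d}\leq\max_{\|q\|=1}W(q,V(x)),
\]
so $V$ is positive definite, continuous at $0$, and radially unbounded.

Euler's identity gives $p^Tx=W$ for $x=\nabla_pW/2d$. For a variation with $\mathrm dW=0$, we thus have $p^T\mathrm dx+x^T\mathrm dp=0$ and $2d\,x^T\mathrm dp+\partial_\lambda W\,\mathrm d\lambda=0$. Hence
\begin{equation}\label{Grad}
\mathrm d\lambda=2d\,p^T\mathrm dx/\partial_\lambda W.
\end{equation}
If also $\mathrm dx=0$, then $\mathrm d\lambda=0$, and $\mathrm dp=0$ by \eqref{P2}. So the Jacobian of \eqref{Implicit} is invertible, and $V,\kappa$ are analytic outside the origin. Near the origin, $\|\kappa(x)\|\leq C\lambda\|p\|^{2d-1}\leq C\|x\|/\epsilon$, because $\epsilon\lambda\|p\|^{2d}\leq1=p^Tx$.

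By \eqref{Grad}, $\nabla V(x)$ is a positive multiple of $p$. Since $p^Tx=1$, it remains to show $p^T\dot x\leq-\alpha$. From $|x_l|\leq h(e_l,\lambda)$ we get $r_j^{2d}\leq c_j^{2d}(b_j+b_j^{k+1})$. The inequality $t\leq\alpha/n+(n/\alpha)^{2d-1}t^{2d}$ and \eqref{P4} then yield
\[
p^Tr\leq\alpha+\sum\nolimits_j\nu_jp_j^{2d}.
\]
Now evaluate $\Psi_F\geq0$ at vectors $\xi_l$ of length $\|E_l^Tp\|$ pointing opposite to $H_l\hat v$. As $\hat v=(x,\kappa(x))$, this gives
\[
p^T\bar F\hat v+\sum\nolimits_lp^TE_lw_l\leq-2\alpha-\sum\nolimits_j\nu_jp_j^{2d}.
\]
The sum of the last two inequalities is the claim.\hfill\qed
\end{pf}

\begin{prop}\label{PropOld}
If the global stabilization condition of \cite{Martin} (Section 6.1) is feasible, then \eqref{Prog} is feasible for \eqref{OldRep} with $d=1$, degree one in $\lambda$, and some $\alpha>0$. The resulting feedback is the same.
\end{prop}
\begin{pf}
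That condition involves a vector of monomials $z(x)$ beginning with $x$, a matrix $P\succ0$, and polynomials $K,\bar\tau_0,\dots,\bar\tau_n$. It requires that
\begin{align*}
&-2\omega_0^T\Omega Pp+\bar\tau_0\big(\omega_0^T\mathcal D^{-1}\omega_0-\|q\|^2\big)
-2\sum\nolimits_j\omega_j^TZ_j\begin{bmatrix}P\\K\end{bmatrix}p\\
&+\sum\nolimits_j\bar\tau_j\big((\omega_j-q_j\hat\Theta)^T\Delta_1(\omega_j-q_j\hat\Theta)-q_j^2\big)
\end{align*}
minus a positive multiple of $\|(p,\omega)\|^2$ be SOS. Here $q=(\partial z/\partial x)^Tp$, and $\Omega,Z_j$ act on $z$ in place of $x$. The expression vanishes for $\omega=0$ and $q=0$. Hence $q=0$ must imply $p=0$, which forces $z=x$ and $q=p$.

Substitute $\omega_0=-\mathcal D^{1/2}\xi_0$ and $\omega_j=p_j\hat\Theta-\Delta_1^{-1/2}\xi_j$, and multiply by $\lambda/2$. The result is $\Psi_F+2\alpha W$ for $W=\lambda p^TPp$, $U=\lambda Kp$, $\tau_l=\lambda\bar\tau_l/2$, and $\nu_j=0$. Thus \eqref{Prog} holds for small $\alpha$ and $\epsilon$, and \eqref{Implicit} gives $\kappa(x)=K(x)P^{-1}x$.\hfill\qed
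\end{pf}

\subsection{Exactness of the hierarchy}

The following converse is our main result.

\begin{thm}\label{ThmExact}
Let $\Sigma_j$ be polytopes, and let $\Sigma_j^+\supset\Sigma_j$ be convex sets that are open in their affine hulls. Let $o:\R^n\to\R^n$ be bounded and $\epsilon_0>0$. Suppose that one pair $(\kappa,V)$ is a certificate with margin $\alpha_0>0$ for all systems
\begin{equation}\label{Family}
\dot x_j=a_j^Tv+o_j(x)\pm\epsilon_0\|C_jx\|^2,\qquad a_j\in\Sigma_j^+,
\end{equation}
with the signs chosen independently. Then, for every $k\geq1$ and $0<\alpha<\alpha_0/2$, there are degrees for which \eqref{Prog} is feasible for the representation $(\Sigma,c)$, for all $c_1,\dots,c_n\geq0$. The polynomial $U$ can be taken independent of $x$.
\end{thm}

The proof is given in Section~\ref{SecProof}. We first show that approximate knowledge of the $\varphi_j$ on a bounded set never excludes a family \eqref{Family}.

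\begin{lem}\label{LemCut}
Let $\varphi_j$ be as in Assumption~\ref{AssPL} and let $\rho,\eta>0$. There are a bounded function $o_j$ and $\epsilon_0>0$ such that, for all $|\vartheta|\leq\epsilon_0$, the function $o_j(y)+\vartheta\|y\|^2$ vanishes at $0$, obeys the bounds $M_{j,\beta}$, and differs from $\varphi_j$ by at most $\eta$ on $\{\|y\|\leq\rho\}$.
\end{lem}
\begin{pf}
Take a smooth $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For large $T$, set $\epsilon_0=1/T$ and
\[
o_j(y)=(1-T^{-1/2})\,\chi(T^{-1}\log\|y\|)\,\varphi_j(y).
\]
The derivatives of order $i\geq1$ of the cut-off factor are $O(T^{-1}\|y\|^{-i})$ and vanish for $\|y\|\leq1$. For $\|y\|\geq1$, the derivatives of order $k+1-i$ of $\varphi_j$ are $O(\|y\|^i)$. By Leibniz' rule, the derivatives of order $k+1$ in question are at most $(1-T^{-1/2})M_{j,\beta}+O(1/T)\leq M_{j,\beta}$ in magnitude. The distance to $\varphi_j$ on the ball tends to zero as $T\to\infty$.\hfill\qed
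\end{pf}

Fix admissible functions $\varphi_j^\circ$ and $\rho,\eta>0$. Let $\mathcal S(\Sigma)$ be the set of systems \eqref{PL} with $a_j\in\Sigma_j$ whose $\varphi_j$ obey the bounds $M_{j,\beta}>0$ and are within $\eta$ of $\varphi_j^\circ$ on the ball of radius $\rho$. The TPs of these functions are uniformly bounded on the ball. So one vector $c$ makes the representation $(\Sigma,c)$ valid on all of $\mathcal S(\Sigma)$. Lemma~\ref{LemCut} and Theorems~\ref{ThmExact} and~\ref{ThmSyn} now give the following.

\begin{cor}\label{CorExact}
For $\Sigma_j\subset\Sigma_j^+$ as in Theorem~\ref{ThmExact}, each statement implies the next.
\begin{itemize}
\item[(a)] $\mathcal S(\Sigma^+)$ has a common certificate with positive margin.
\item[(b)] \eqref{Prog} is feasible for $(\Sigma,c)$ for some $\alpha$ and some degrees.
\item[(c)] $\mathcal S(\Sigma)$ has a common certificate with positive margin and continuous feedback.
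\end{itemize}
\end{cor}

Since $\Sigma^+$ may be arbitrarily close to $\Sigma$, the restriction to convex sublevel sets and the SOS relaxation cost an arbitrarily small amount of robustness. Moreover, $\rho$ may be large and $\eta$ small. Thus, accurate knowledge of the nonlinearities on a bounded set does not improve on the crude constants $c_j$ for this purpose.

\subsection{Proof of Theorem~\ref{ThmExact}}\label{SecProof}

We construct a chain of subspaces $\R^n=Y_0\supsetneq Y_1\supsetneq\dots\supsetneq\{0\}$ of normal vectors. On $Y_i$, we find a summand of $\hat v$ that gives strict decrease outside $Y_{i+1}$ and does not excite the nonlinearities relevant to $Y_i$. It can then be given an arbitrarily large weight. For a subspace $Y$, let
\begin{align*}
J(Y)&=\{j:p_j\neq0\text{ for some }p\in Y\},\\
\W(Y)&=\{v:C_jx=0\text{ for all }j\in J(Y)\},\\
\U(Y)&=\{v\in\W(Y):x\perp Y\}.
\end{align*}
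We omit the argument $Y$ when it is clear. The hypothesis of Theorem~\ref{ThmExact} is in force throughout this subsection.

\begin{lem}\label{LemGeo}
For every subspace $Y\neq\{0\}$ there are subspaces $Y'\subsetneq Y$ and $\U'\subset\U$, an integer $d_0\geq1$, and finitely many (possibly no) vectors $v^l=(x^l,u^l)\in\W$ with $x^l\perp Y'$, such that the following holds for $\bar Y=Y\cap Y'^\perp$ and
\[
W_0(p)=\sum_l(p^Tx^l)^{2d_0},\quad v_0(p)=\sum_l(p^Tx^l)^{2d_0-1}v^l.
\]
\begin{itemize}
\item[(i)] $q^TFv=0$ for all $q\in Y'$, $F\in\Sigma$, and $v\in\U'+\mathrm{span}\{v^l\}$.
\item[(ii)] For each nonzero $p\in\bar Y$ there is $s\in\U'$ such that $p^TF(v_0(p)+s)+2\alpha W_0(p)<0$ for all $F\in\Sigma$.
\end{itemize}
\end{lem}
\begin{pf}
\emph{Step 1: support functions.} Let $\mathcal G$ be the set of pairs $(p,g)$ with $g=\sum_jp_ja_j$ and $a_j\in\Sigma_j^+$. For $R>0$, let $h_R(p)=\max\{|p^Tx|:V(x)\leq R\}$.

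Let $p\neq0$. By \eqref{Cert}, $\nabla V$ does not vanish outside the origin. So at a maximizer $x$, one of $\pm p$ is a positive multiple of $\nabla V(x)$. Put $v_R=\pm(x,\kappa(x))$ with the same sign. Then $x_R\in\partial h_R(p)$, and \eqref{Cert} with $\alpha'=\alpha_0$ and the worst signs in \eqref{Family} gives
\begin{equation}\label{Supp}
g^Tv_R+\alpha_0h_R(p)+\sum_j|p_j|\big(\epsilon_0\|C_jx_R\|^2-c_0\big)\leq0
\end{equation}
whenever $(p,g)\in\mathcal G$. Here $c_0$ is a bound on $o$.

\emph{Step 2: sums in $\mathcal G$.} The set $\mathcal G$ is closed under real multiples. The sum of $(p,\sum p_ja_j)$ and $(q,\sum q_ja_j')$ corresponds to the rows $(p_ja_j+q_ja_j')/(p_j+q_j)$. Such a row lies in the affine hull of $\Sigma_j^+$, and it is close to $a_j$ or $a_j'$ if $|p_j|$ and $|q_j|$ are of very different size. Let $\mathcal L_j$ be the direction space of this affine hull. We obtain three facts.
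\begin{itemize}
\item[(G1)] If $a_j,a_j'$ range over compact subsets of $\Sigma_j^+$, there is $\Lambda>1$ such that the sum lies in $\mathcal G$ whenever $|p_j/q_j|\notin(1/\Lambda,\Lambda)$ for all $j$ with $q_j\neq0$.
\item[(G2)] If $(p,g),(q,g')\in\mathcal G$ and $\ell\in\sum_{j:q_j\neq0}\mathcal L_j$, then $(p,g+\ell)+t(q,g')\in\mathcal G$ for large $|t|$.
\item[(G3)] Let $\mathcal K$ be the intersection of $\mathcal G$ with a subspace. Call $(p,g)\in\mathcal K$ \emph{generic} if the support of $p$ contains that of $q$ for all $(q,g')\in\mathcal K$. The generic elements form a nonempty open subset of $\mathrm{span}\,\mathcal K$.
\end{itemize}
In (G3), existence follows from (G2). For openness, add to a generic element small multiples of elements of $\mathcal K$ that form a basis of the span. This changes each of its rows only slightly within the affine hull.

\emph{Step 3: the limit $R\to\infty$.} From now on,
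\[
\mathcal K=\{(p,g)\in\mathcal G:p\in Y,\ g\perp\U\}.
\]
Call $v\in\W$ a \emph{lift} of $z\in Y$ if $x-z\perp Y$. Two lifts of $z$ differ by an element of $\U$. If the first components of $\mathcal K$ do not span $Y$, set $Z=\{0\}$ and go to Step 4.

Otherwise, generic elements of $\mathcal K$ have support $J$, and their first components form an open subset of $Y$. Let $t_R$ be the maximum of $h_R$ on the unit sphere of $Y$. Then $t_R\to\infty$, and along a subsequence $h_R/t_R$ converges on $Y$ to a nonzero seminorm $h$. We claim that for generic $(p,g)\in\mathcal K$, every $z\in\partial h(p)$ has a lift, and
\begin{equation}\label{Limit}
g^Tv\leq-\alpha_0h(p)\quad\text{for every lift $v$ of $z$}.
\end{equation}

Let $L$ map $v$ to the pair consisting of the projection of $x$ onto $Y$ and $C_Jx=(C_jx)_{j\in J}$. Its kernel is $\U$, so $g^Tv$ is a linear function of $Lv$. Suppose first that $h$ is differentiable at $p$. Subgradients of convergent convex functions accumulate only at subgradients of the limit \citep[Thm.~24.5]{Rock}. Hence the projection of $x_R/t_R$ tends to $z=\nabla h(p)$. As $p_j\neq0$ on $J$, \eqref{Supp} gives $\|C_Jx_R\|^2=O(t_R+\|C_Jx_R\|)$. Therefore $Lv_R/t_R\to(z,0)$. The range of $L$ is closed, so $z$ has a lift, and \eqref{Supp} divided by $t_R$ gives \eqref{Limit}.

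For general $p$, the set $\partial h(p)$ is the convex hull of limits of gradients at points $p^i\to p$ \citep[Thm.~25.6]{Rock}. By (G3) there are generic elements $(p^i,g^i)\to(p,g)$. The liftable vectors form a subspace on which lifts can be chosen linearly, so the claim follows.

Now replace $h$ by the support function of the union of all $\partial h(p)$ with $(p,g)$ generic, and let $Z$ be the span of this union. The new seminorm agrees with the old one on the open set of these $p$. So \eqref{Limit} persists and $Z\neq\{0\}$. In addition, every $z\in Z$ has a lift, and $h(p)$ is a norm of the projection $p_Z$ of $p$ onto $Z$.

\emph{Step 4: the subspaces.} Let $\mathcal K_0=\{(q,g')\in\mathcal K:q\perp Z\}$ and let $Y'$ be the span of its first components. In both cases of Step 3, $Y'\neq Y$. We have
\begin{equation}\label{Kill}
g'^Tv=0\quad\text{for $(q,g')\in\mathcal K_0$ and lifts $v$ of any $z\in Z$}.
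\end{equation}
This is clear for $Z=\{0\}$. Otherwise, take a generic $(p,g)\in\mathcal K$ and apply \eqref{Limit} to $(p,g)+t(q,g')$ with $t\to\pm\infty$. Neither $h$ nor $\partial h$ depends on $t$. So \eqref{Kill} holds for $z\in\partial h(p)$, and by linearity on $Z$.

Fix a generic element $(q^0,g^0)$ of $\mathcal K_0$. Put $\mathcal L=\sum_{j:q^0_j\neq0}\mathcal L_j$ and $\U'=\U\cap\mathcal L^\perp$. For $\ell\in\mathcal L\cap\U^\perp$, (G2) gives $(tq^0,tg^0+\ell)\in\mathcal K_0$ for large $t$. By \eqref{Kill}, the lifts of elements of $Z$ thus lie in $(\mathcal L\cap\U^\perp)^\perp=\mathcal L^\perp+\U$. Hence there is a linear choice of lifts $\Gamma:Z\to\W\cap\mathcal L^\perp$. We will take $v^l\in\Gamma Z$, which ensures $x^l\perp Y'$. For $(q,g')\in\mathcal K_0$ and $F\in\Sigma$, we have $F^Tq-g'\in\mathcal L$. Together with \eqref{Kill}, this proves (i).

Consider the compact set
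\[
\mathcal P=\{(p,F):p\in\bar Y,\ \|p\|=1,\ F\in\Sigma,\ F^Tp\perp\U'\}.
\]
By the minimax theorem for $s\in\U'$ and $F\in\Sigma$, statement (ii) is equivalent to
\begin{equation}\label{Dual}
p^TFv_0(p)+2\alpha W_0(p)<0\quad\text{on }\mathcal P.
\end{equation}
For $(p,F)\in\mathcal P$ there is $\ell\in\mathcal L$ with $F^Tp+\ell\perp\U$. By (G2), $(p,F^Tp+\ell)+t(q^0,g^0)\in\mathcal K$ for large $t$. If $p_Z=0$, this element lies in $\mathcal K_0$, so $p\in Y'$, which is impossible. Thus $p_Z\neq0$ on $\mathcal P$. If $Z=\{0\}$, then $\mathcal P$ is empty and the proof is complete.

\emph{Step 5: smoothing.} Let $Z\neq\{0\}$. We know \eqref{Limit} only for generic elements, and we remove this restriction by averaging over many scales. Fix a generic $(q^1,g^1)\in\mathcal K$, and take $\Lambda$ from (G1) for its rows and $\Sigma$.

Let $(p,F)\in\mathcal P$ with $\ell$ as above. Call $\vartheta\neq0$ good if $|p_j/(\vartheta q^1_j)|\notin(1/\Lambda,\Lambda)$ for all $j\in J$. For good $\vartheta$ and large $t$, (G1) and (G2) show that
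\[
(p,F^Tp+\ell)+\vartheta(q^1,g^1)+t(q^0,g^0)
\]
is a generic element of $\mathcal K$. Both $\ell$ and $g^0$ annihilate $\Gamma Z$, and $q^0\perp Z$. So \eqref{Limit} yields, uniformly on $\mathcal P$,
\begin{equation}\label{Good}
p^TF\Gamma z\leq-\alpha_0h(p)+O(|\vartheta|),\quad z\in\partial h(p+\vartheta q^1).
\end{equation}
For an integer $T$, define
\[
\tilde h(p)=\frac1{2T}\sum_{i=T+1}^{2T}\ \sum_\pm h\big(p\pm\Lambda^{-2i}\|p_Z\|q^1\big).
\]
The function $h(p+\vartheta q^1)+h(p-\vartheta q^1)$ is jointly convex and nondecreasing in $\vartheta\geq0$. Hence $\tilde h$ is a norm of $p_Z$, and $\tilde h\to h$ as $T\to\infty$. By the chain rule, a subgradient of $\tilde h$ at a point with $p_Z\neq0$ is an average of subgradients of $h$ at the $2T$ shifted points, up to $O(\Lambda^{-2T})$.

Each $j\in J$ spoils the shifts $\pm\Lambda^{-2i}\|p_Z\|$ for at most one $i$. So \eqref{Good} applies to all but $2n$ terms, and the other terms are uniformly bounded. Consequently, $p^TF\Gamma z\leq-\alpha_0h(p)+O(1/T)$ for all $z\in\partial\tilde h(p)$. Since $2\alpha<\alpha_0$ and $h$ is bounded away from zero on $\mathcal P$, we can fix $T$ such that
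\begin{equation}\label{Smooth}
p^TF\Gamma z+2\alpha\tilde h(p)<0,\quad (p,F)\in\mathcal P,\ z\in\partial\tilde h(p).
\end{equation}
Finally, $\tilde h$ is a limit of norms $(\sum_l(p^Tz^l)^{2d_0})^{1/2d_0}$ with $z^l\in Z$: take a fine net of the dual unit sphere and large $d_0$. By compactness of $\mathcal P$ and \citet[Thm.~24.5]{Rock}, one of these norms also satisfies \eqref{Smooth}. With $v^l=\Gamma z^l$, multiplication by its $(2d_0-1)$-th power gives \eqref{Dual}.\hfill\qed
\end{pf}

To pass from inequalities to SOS certificates, we use the following observation repeatedly.

\begin{lem}\label{LemScale}
Let $\psi(y,z)$ and $\psi'(z)$ be forms of degree $2d$ such that $\psi(y,0)$ is strictly SOS in $y$ and $\psi'$ is strictly SOS in $z$. Then $\psi(y,0)+\psi'(z)$ is strictly SOS, and so is $\psi+t\psi'$ for all large $t$.
\end{lem}
\begin{pf}
By \cite{Hurwitz}, $\sum_i\beta_ip_i^{2d}\pm2d\,p^\beta$ is SOS for $|\beta|=2d$. Hence $\sum_ip_i^{2d}$ is interior to the SOS cone, which proves the first claim. The substitution $z\mapsto t^{-1/2d}z$ turns $\psi+t\psi'$ into $\psi(y,0)+\psi'(z)+o(1)$, which proves the second.\hfill\qed
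\end{pf}

\begin{lem}\label{LemSOS}
Let $Y$ and $\bar Y$ be as in Lemma~\ref{LemGeo}. For all large multiples $d$ of some integer, there are
\begin{itemize}
\item an SOS and SOS-convex form $W_Y$ of degree $2d$ with $W_Y(e_l)=0$ for all $l\in N_j$, $j\in J$, and
\item a vector $s_Y=(s_Y^x,s_Y^u)$ of forms of degree $2d-1$, with values in $\U$, that depends only on the projection of $p$ onto $Y$,
\end{itemize}
such that for each vertex $F$ of $\Sigma$, the restriction to $Y$ of
\[
\psi_{Y,F}=-p^TF\big((\nabla W_Y/2d,\,0)+s_Y\big)-2\alpha W_Y
\]
is a strictly SOS form of the projection of $p$ onto $\bar Y$.
\end{lem}
\begin{pf}
On $Y$, the functions $W_0$ and $v_0$ depend only on the projection onto $\bar Y$. By Lemma~\ref{LemGeo}(i), we may therefore work on $\bar Y$ as long as all corrections take values in $\U'$. Write $p=(p_Z,p_\perp)\in\bar Y$. Then $W_0$ is a strictly SOS form of $p_Z$.

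Condition (ii) is open and convex in $s$. A partition of unity on the sphere and symmetrization give a continuous odd solution $s(p)$, which we extend homogeneously of degree $2d_0-1$. On $\{p_Z=0\}$, Weierstrass approximation yields a vector $s_\perp(p_\perp)\in\U'$ of forms for which all $-p_\perp^TFs_\perp$ are positive definite. A positive definite form times $\|p_\perp\|^{2N}$ is strictly SOS for all large $N$ \citep{Reznick}. So we may take these forms strictly SOS, of any large even degree. If $Z=\{0\}$, this proves the lemma with $W_Y=0$.

Let $Z\neq\{0\}$, and put $s_\perp=0$ if $Z=\bar Y$. Replacing $(W_0,v_0,s,d_0)$ by $(W_0^i,W_0^{i-1}v_0,W_0^{i-1}s,id_0)$, we may assume that $s_\perp$ has degree $2d_0-1$. Inequality (ii) still holds where $p_Z\neq0$, and the state part of $v_0$ is still $\nabla W_0/2d_0$. By Lemma~\ref{LemScale}, after scaling $s_\perp$ down, there is $c'>0$ such that all forms
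\begin{equation}\label{Perp}
-p^TFs_\perp+W_0-2c'\|p_\perp\|^{2d_0}
\end{equation}
are SOS.

Following \cite{Scheiderer}, let $\mathcal R$ be the finitely generated algebra of fractions $g/W_0^i$, where $g$ is a form of degree $2d_0i$ on $\bar Y$. Its real points are the lines on which $W_0\neq0$. Write $g\sge g'$ if $g-g'$ is a sum of squares in $\mathcal R$. Put
\[
\zeta=c'\|p_\perp\|^{2d_0}/W_0,\qquad \beta_F=-p^TFs_\perp/W_0.
\]
Then $\zeta\sge0$, and $\beta_F\sge2\zeta-1$ by \eqref{Perp}. In particular, each polynomial in $\zeta$ that is nonnegative on $[0,\infty)$ is a sum of squares in $\mathcal R$.

The set of lines $\{\zeta\leq1\}$ is compact. Write $s=\|p\|^{2d_0-2}Qp$ with $Q=sp^T/\|p\|^{2d_0}$. By the Stone--Weierstrass theorem, approximate $Q$ on this set by a matrix over $\mathcal R$ with columns in $\U'$. This gives an approximation $\tilde s$ of $s$ and $\eta>0$ with
\[
\phi_F:=\big(-p^TF(v_0+\tilde s)-2\alpha W_0\big)/W_0>3\eta
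\]
on $\{\zeta\leq1\}$ for all vertices $F$. By \cite{Schmudgen}, an element of $\mathcal R$ that is positive on this compact set equals $\sigma_0+\sigma_1(1-\zeta)$ with $\sigma_0,\sigma_1\sge0$. Apply this to $\phi_F-3\eta$.

The multiplier $\sigma_1$ depends on $F$. We replace it by a common one through a high-degree perturbation as in \cite{LN}. Since $W_0^D(1+\zeta^D)$ is strictly SOS by Lemma~\ref{LemScale}, there are $C,D$ with $C(1+\zeta^D)\sge\sigma_1$ for all $F$. For an integer $i\geq2$, let $\pi=(C/i)\zeta^{i-1}(1+\zeta^D)$. From $1-\zeta+\zeta^i/i\sge0$ we get $\phi_F\sge3\eta-\pi\zeta$. Thus, for $i\geq2C/\eta$,
\begin{equation}\label{Common}
\phi_F+\pi\beta_F\sge3\eta+\pi(\zeta-1)\sge2\eta.
\end{equation}

For large $N$, let $d=d_0N$, $W_Y=W_0^N$, and
\[
v_Y=W_0^{N-1}\big(v_0+\tilde s+(\pi+\eta\zeta^{N-1})s_\perp\big).
\]
This vector is polynomial. It equals $(\nabla W_Y/2d,0)$ plus a term $s_Y\in\U$, which we extend from $\bar Y$ to $\R^n$ by projection. Moreover,
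\begin{align*}
\psi_{Y,F}=W_0^N\big[&(\phi_F+\pi\beta_F-2\eta)+\eta\zeta^{N-1}(\beta_F-2\zeta+1)\\
&+\eta(\zeta^N-\zeta^{N-1}+1)+\eta(1+\zeta^N)\big].
\end{align*}
After multiplication by $W_0^N$, the first term is an SOS form by \eqref{Common} for large $N$, and the second by \eqref{Perp}. The third is SOS because it has degree $N$ in $\zeta$, is nonnegative on $[0,\infty)$, and $W_0$ and $\zeta W_0$ are SOS. The last is strictly SOS. Finally, $W_Y$ is a power of a sum of even powers of the linear forms $p^Tx^l$ with $v^l\in\W$, so it has the stated properties.\hfill\qed
\end{pf}

\begin{pf}[of Theorem~\ref{ThmExact}]
\emph{Step 1: one sublevel set.} Apply Lemma~\ref{LemGeo} repeatedly, with $Y_0=\R^n$ and $Y_{i+1}=Y_i'$, until $\{0\}$ is reached. Choose one $d$ for which Lemma~\ref{LemSOS} applies to all nonzero $Y_i$. We claim that for every $\mu\geq1$ there are forms $W,U$, independent of $\lambda$, with these properties: $W$ is strictly SOS and strictly SOS-convex, and all $\Psi_F$ are strictly SOS for
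\begin{equation}\label{Nu}
\nu_j=\mu(1+b_j)^{k+1}.
\end{equation}

Let $\Pi_i$ be the orthogonal projection onto $\{x:(x,0)\in\U(Y_i)\}$, which is a subspace of $Y_i^\perp$. With parameters $t_i,K_i>0$, set $W=\sum_iW^{(i)}$ and $U=\sum_it_is_{Y_i}^u$, where
\[
W^{(i)}=t_iW_{Y_i}+2d\,t_i\,p^Ts_{Y_i}^x+\big(\|p\|^2+K_i\|\Pi_ip\|^2\big)^d.
\]
These summands have three properties.
\begin{itemize}
\item[(W1)] $W^{(i)}(e_l)=1$ for $l\in N_j$, $j\in J(Y_i)$.
\item[(W2)] On $Y_i$, summand $i$ contributes to $\Psi_F$ the form $t_i\psi_{Y_i,F}$, which vanishes on $Y_{i+1}$, plus a form free of parameters.
\item[(W3)] For given $t_i$ and large $K_i$, $W^{(i)}$ is strictly SOS and strictly SOS-convex.
\end{itemize}
The first two follow from Lemma~\ref{LemSOS} and $\Pi_iY_i=\{0\}$. For (W3), scale the component $\Pi_ip$ by $(1+K_i)^{-1/2}$. The last two terms of $W^{(i)}$ then become $\|p\|^{2d}+O(K_i^{-1/2})$.

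We choose the parameters from the last index to the first. On $Y_i$, only the $\nu_j$ with $j\in J(Y_i)$ appear in $\Psi_F$. By (W1), they depend only on parameters with index larger than $i$. By (W2), the restriction of $\Psi_F$ to $Y_i$ is therefore $t_i\psi_{Y_i,F}$ plus a form that is already determined. By induction, the latter is strictly SOS on $Y_{i+1}$; this is vacuous if $Y_{i+1}=\{0\}$. Lemma~\ref{LemScale} provides $t_i$ such that all $\Psi_F$ are strictly SOS on $Y_i$. Then choose $K_i$ by (W3). At $i=0$ the claim follows.

\emph{Step 2: a polynomial family.} Consider tuples $\omega$ consisting of $W$, $U$, $\nu$, and Gram matrices of $W$, $y^T\nabla^2Wy$, and all $\Psi_F$. They form a finite-dimensional vector space. Those with $\nu>0$ and positive definite Gram matrices form an open convex semialgebraic cone $\mathcal C$, which does not depend on $\mu$.

A semialgebraic set with nonempty fibres has a semialgebraic section, and a semialgebraic function has a convergent Puiseux expansion at infinity \citep{BCR}. By Step 1, there is thus a curve $\omega(\mu)\in\mathcal C$ satisfying \eqref{Nu}, and an integer $N\geq k+1$, such that $\omega(t^N)=\bar\omega(t)+o(1)$ with $\bar\omega$ polynomial. Fix $\omega_0\in\mathcal C$ and let $\hat\omega=\bar\omega+2\omega_0$. For large $t$, both $\hat\omega(t)-\omega_0$ and $\hat\omega(t)-\omega(t^N)$ lie in $\mathcal C$, and the latter is bounded. Hence, for some $c''>0$,
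\[
\hat\nu_j(t)\geq c''\,t^{k+1}(1+\hat b_j(t))^{k+1}.
\]

For large $t_0\geq1$, define the decision variables of \eqref{Prog} by $\int_{t_0}^{t_0+\lambda}\hat\omega(t)\,\mathrm dt$. They vanish at $\lambda=0$. Their Gram matrices are polynomial in $\lambda$, and their derivatives dominate the Gram matrices of $\omega_0$. By the factorization in Section~\ref{SecNot}, \eqref{P1}--\eqref{P3} hold for small $\epsilon$.

For large $t_0$, the polynomials $\hat\nu_j(t_0+\lambda)$ and $\hat b_j(t_0+\lambda)$ have nonnegative coefficients in $\lambda$. With $t=t_0+\lambda$ and $D=\deg\hat\omega$, it follows that
\[
\nu_j(\lambda)\geq\frac{\lambda\hat\nu_j(t)}{D+1},\qquad b_j+b_j^{k+1}\leq2\lambda t^k(1+\hat b_j(t))^{k+1}.
\]
So $\nu_j\geq\frac{c''t_0}{2(D+1)}(b_j+b_j^{k+1})$, and \eqref{P4} holds for large $t_0$. Only $t_0$ depends on $c$, and it does not affect the degrees.\hfill\qed
\end{pf}

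\subsection{Required number of samples}

Let Assumptions~\ref{AssBasic} and~\ref{AssPL} hold, and let samples be available only in the ball $\|v\|\leq\rho$, for any fixed $\rho>0$. A \emph{procedure} uses fixed sample points and either gives no answer or returns $(\kappa,V)$ and a positive margin. It is \emph{$\delta$-correct} if, for every system admitted by the assumptions, the event of returning an invalid certificate is measurable and has probability at most $1-\delta$. Its computational effort is not restricted.

Let $\Sigma_j(\Delta)$ be the box in which the unknown entries of $a_j$ deviate by at most $\Delta$ from their true values. Let $\Delta^*\in[0,\infty]$ be the supremum of all $\Delta>0$ for which the systems
\[
\dot x_j=a_j^Tv\pm\|C_jx\|^2,\qquad a_j\in\Sigma_j(\Delta),
\]
have a common certificate with positive margin, and $\Delta^*=0$ if there is no such $\Delta$. This number does not depend on $\varphi_j$, $k$, or $M_{j,\beta}$. Finally, let $\bar n=n+\sum_j|I_j|$.

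\begin{thm}\label{ThmSamples}
Under Assumptions~\ref{AssBasic} and~\ref{AssPL}, the following holds.
\begin{itemize}
\item[(a)] If $\Delta^*>0$, there is an experiment with
\[
S\leq\binom{n+k}{k}+(n+m)\Big(1+\frac{8\sigma^2}{(\rho\Delta^*)^2}\log\frac{4\bar n}{1-\delta}\Big)
\]
for which Lemma~\ref{LemBox} and \eqref{Prog}, with suitable $\alpha$ and degrees, form a $\delta$-correct procedure that answers with probability at least $\delta$ on the true system.
\item[(b)] Every $\delta$-correct procedure that answers with probability at least $1/2$ on the true system satisfies
\[
S\,(\bar n\rho\Delta^*)^2\geq\sigma^2\log\frac1{16\bar n^2(1-\delta)}
\]
if $\Delta^*<\infty$.
\end{itemize}
\end{thm}
\begin{pf}
(a) Sample with $u=0$ at $\binom{n+k}{k}$ states that are unisolvent for polynomials of degree at most $k$. In addition, sample $S'$ times at each $v=\rho e_l$, where $S'$ is the integer part of the large bracket. The latter samples determine the unknown entries of $a_j$, and the former then determine the TP. So all $\Xi_j$ have full column rank.

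Estimate entry $l\in I_j$ of $a_j$ from the average at $\rho e_l$, where $C_jx=0$. With $\delta'=(1-\delta)/(2\bar n)$, the radius \eqref{Radius} is
\[
\Delta=\frac\sigma\rho\sqrt{\frac2{S'}\log\frac{4\bar n}{1-\delta}}<\frac{\Delta^*}2.
\]
Spend the remaining failure probability on the Taylor coefficients. Lemma~\ref{LemBox} and Theorem~\ref{ThmSyn} give $\delta$-correctness. With probability at least $\delta$, the computed boxes lie in $\Sigma_j(2\Delta)$. By Theorem~\ref{ThmExact}, \eqref{Prog} is feasible for $\Sigma(2\Delta)$ and every $c$, with fixed $\alpha$ and degrees. As $\Psi_F$ is affine in $F$, it is also feasible for the smaller boxes.

(b) Let $\Delta>\Delta^*$ and $\eta>0$. Replace the true $\varphi_j$ by the $o_j$ from Lemma~\ref{LemCut}, with a common $\epsilon_0$. From this system, form $2\bar n$ admissible systems by changing either one unknown linear coefficient by $\pm\bar n\Delta$ or one $o_j$ by $\pm\epsilon_0\|y\|^2$. Their convex hull contains the family \eqref{Family} for the relative interiors of the $\Sigma_j(\Delta)$, with $\epsilon_0/\bar n$ in place of $\epsilon_0$.

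A common certificate with positive margin for the $2\bar n$ systems would hold on their convex hull. Theorems~\ref{ThmExact} and~\ref{ThmSyn} with $c_j=n$ would then give $\Delta^*\geq\Delta$. Hence every answer is invalid for at least one of these systems.

Let $\mathbb P$ be the true law of the data. For one of the $2\bar n$ systems, with law $\mathbb Q$, the event $A$ of an answer that is invalid for it has $\mathbb P(A)\geq1/(4\bar n)$. On the other hand, $\mathbb Q(A)\leq1-\delta$. Both laws are Gaussian with covariance $\sigma^2I$, and their means are at distance at most $\sqrt S(\bar n\rho\Delta+\sqrt n\,\eta)$. The Cauchy--Schwarz inequality gives
\begin{align*}
\mathbb P(A)^2&\leq\mathbb Q(A)\,\mathbb E_{\mathbb Q}\big[(\mathrm d\mathbb P/\mathrm d\mathbb Q)^2\big]\\
&\leq(1-\delta)\exp\big(S(\bar n\rho\Delta+\sqrt n\,\eta)^2/\sigma^2\big).
\end{align*}
Let $\eta\to0$ and $\Delta\to\Delta^*$.\hfill\qed
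\end{pf}

For $1-\delta\leq(4\bar n)^{-5}$, the noise-dependent term in (a) is at most $16(n+m)\bar n^2$ times the lower bound on $S$ from (b). If $\Delta^*=0$, no number of samples suffices at such confidence levels.

The positive margin can be dropped in (b) if $j\in I_j\cup N_j$ for all $j$. In that case, adding a small $\alpha_0x$ to the $2\bar n$ systems keeps them admissible. A certificate with margin zero for the modified systems gives \eqref{Cert} at $\alpha'=\alpha_0$ for the original ones, and this is all that the proof of Theorem~\ref{ThmExact} uses. Then let $\alpha_0\to0$ together with $\eta$.

\section{Analytical examples}\label{SecEx}

First, let $k=1$ and consider
\[
\dot x_1=x_2+\varphi(x_1),\qquad\dot x_2=u,\qquad|\varphi''|\leq M,
\]
with $M>0$. The condition of \cite{Martin} is infeasible whenever its ellipsoid contains the true coefficients. Otherwise, $x^TP^{-1}x$ would decrease also for the remainder $(Mx_1^2/2,\,0)$. But at $x=tPe_1$ its derivative is $MP_{11}^2t^3+O(t^2)$ for every input, which is positive for large $t$.

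In contrast, one sample with $\tilde x_1\neq0$ yields a constant $c_1$ in Lemma~\ref{LemBox}, and \eqref{Prog} has an explicit solution. Take $d=1$, $\alpha=\epsilon=1/2$, $\nu_1=4c_1^2(\lambda+\lambda^2)$, $\nu_2=0$, and $W=p^TP(\lambda)p$ with
\begin{gather*}
P_{11}=\lambda,\quad P_{12}=-\lambda-\nu_1,\quad P_{22}=\int_0^\lambda\big(1+2P_{12}'(t)^2\big)\mathrm dt,\\
U=-(P_{22}+2P_{12})p_1-P_{22}p_2.
\end{gather*}
Then $\Psi_F=0$, and \eqref{P4} holds with equality. Since $\det P'=\frac12\mathrm{tr}\,P'>0$, we have $P'\succeq\frac12I$, which gives \eqref{P1} and \eqref{P2}.

Second, let the first equation be $\dot x_1=x_2+\theta u+\varphi(x_1)$, where $\theta$ is unknown with true value $\theta^*\geq0$. For $\theta<0$ and $\varphi=x_1^2$, the variable $y=x_1-\theta x_2$ obeys
\[
\dot y=(y-x_1)/|\theta|+x_1^2\geq y/|\theta|-1/(4\theta^2)
\]
for every input. Global stabilization is then impossible, so $\Delta^*\leq\theta^*$. By Theorem~\ref{ThmSamples}, certification at high confidence takes at least of the order of $(\sigma/\rho\theta^*)^2$ samples. For $\theta^*=0$ no number suffices, although the plant is that of the first example. Thus the prior knowledge that the input is absent from the first row cannot be replaced by data.

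\section{Conclusion}

We extended the global stabilization theorem of \cite{Martin} to a hierarchy of convex SOS programs over the support functions of the sublevel sets. For partially linear systems with row-wise polytopes, the hierarchy matches arbitrary common Lyapunov certificates with positive margin, up to an arbitrarily small enlargement of the polytopes. At high confidence, its sample requirement is optimal for each such plant up to a polynomial factor and an additive term.

The converse does not cover state-dependent input matrices or confidence sets that couple different rows. It gives no bound on the required degrees, and the number of vertices of $\Sigma$ can be exponential in the number of unknown coefficients. These points, and the inclusion of performance criteria, remain open.

\end{document}
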